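# On the Growth of the Minimax Cost with Nested Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the optimal worst-case total cost $V_T$ of a decentralized system with $N$ nested subsystems grows with the horizon $T$. For finite, time-invariant systems with nonnegative stage costs, we prove that $V_T$ is either bounded or equal to $T^{\alpha+o(1)}$ for some $\alpha\in(0,1]$. The alternative is decidable, and $\alpha$ can be computed to any accuracy. The proof shows that, for every $\varepsilon>0$, time-varying control laws with a number of memory states independent of $T$ achieve cost $O((V_T+1)^{1+\varepsilon})$. For fixed $N$, the largest possible value of $1/\alpha$ is a tower of $N-1$ exponentials in the number of states. A six-state system with $V_T=\Theta(\sqrt{T\log T})$ shows that the error term cannot be removed. Without nestedness, the exponent need not exist.

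## I. Introduction

In hierarchical organizations and vehicle platoons, information often travels in one direction only. Dave, Venkatesh and Malikopoulos [1] model such systems as a chain of *nested subsystems*, each of which knows the common information of those after it. Building on [2], [3], they minimize a worst-case terminal cost using information states that are sets of states, sets of such sets, and so on. They handle additive costs by appending the accrued cost to the state, and they note that their domains then grow with time. This growth also occurs with a single controller [4].

Their construction raises a question about the optimal cost itself. Under a cost budget $B$, the number of information states is bounded by a tower of exponentials in $B$ whose height increases with $N$. Counting these states shows only that an unbounded cost grows at least like a power of an iterated logarithm of $T$. Can a nested team really hold its cost to order $\log T$, or $\log\log T$? Does the cost have a growth exponent at all?

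The closest earlier result is due to Colcombet, Daviaud and Zuleger [5]. In control terms, it says that for a controller with *no observations*, the cost is bounded or $\Theta(T^\alpha)$ with a computable rational $\alpha>0$. For teams with nested observations, the classical results concern qualitative objectives, and they remove the players one at a time [6], [7]. The theory of cost automata provides finite-memory strategies for games with visible counters [8]–[10], and it relates boundedness to $\omega$-regular objectives [11], [12]. Its general translations are designed to preserve boundedness and may change a cost polynomially, so they do not determine an exponent.

This paper treats finite, time-invariant nested systems with nonnegative stage costs. Its contributions are as follows.

1. A memory whose size is independent of the horizon, used with time-varying laws, achieves cost $O((V_T+1)^{1+\varepsilon})$ (Theorem 1).
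2. The cost is bounded or $T^{\alpha+o(1)}$, with $\alpha>0$ computable to any accuracy (Theorem 2). In particular, logarithmic growth is impossible for every $N$. To our knowledge, the existence of $\alpha$ is new even for one controller with observations.
3. The tower of information states reappears in the exponent: the extremal value of $1/\alpha$ is a tower of height $N-1$ (Theorems 3 and 4).
4. The exact power law of [5] fails with a single binary observation (Theorem 5), and Theorem 2 fails for two subsystems that are not nested (Theorem 6).

Section II states the model, and Section III reduces the problem of the best-informed subsystem to a game. Section IV proves the general results. Section V gives the examples, and Section VI lists open questions.

## II. Problem Formulation

A *system* has $N$ subsystems and finite sets of states $\mathcal X$, disturbances $\mathcal W$, actions $\mathcal U^n$ and observations $\mathcal Z^n$. We write $q=|\mathcal X|$. The initial state lies in a nonempty set $\mathcal X_0$, and
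$$X_{t+1}=f(X_t,U_t^{1:N},W_t),\qquad Z^n_{t+1}=h^n(X_t,U_t^{1:N},W_t).$$
A strategy $\boldsymbol g$ selects the actions deterministically as $U_t^n=g_t^n(Z^n_{1:t})$. Given a stage cost $d\ge0$, let
$$V_T:=\min_{\boldsymbol g}\ \max_{X_0,W_{0:T-1}}\ \sum_{t=0}^{T-1}d(X_t,U_t^{1:N}).$$

**Definition 1.** The system is *nested* if there are maps $\varphi^n$ with $h^{n+1}=\varphi^n\circ h^n$ for all $n<N$.

**Remark 1.** Lemmas 1 and 2 of [1] bring subsystems with several agents and private information into this form without changing the trajectories. Our results therefore apply to the model of [1] whenever its equivalent system is time-invariant. In that case $q$ counts the states of the equivalent system.

**Remark 2.** Replacing $d$ by the indicator of $\{d>0\}$ changes all costs by bounded factors. We assume from now on that $d\in\{0,1\}$.

**Definition 2.** A *$J$-state strategy* of a nested system uses memory states $\Pi^n_t\in\{1,\dots,J\}$, with $\Pi_0^n=1$ and
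$$U_t^n=g_t^n(\Pi_t^{n:N}),\qquad \Pi_{t+1}^n=\eta_t^n(\Pi_t^{n:N},Z^n_{t+1}).\tag{1}$$
The laws may depend on $t$ and on the horizon. The least worst-case cost of such a strategy is denoted by $V_T^J$.

By nestedness, subsystem $n$ can compute $\Pi_t^{n:N}$. Hence $V_T\le V_T^J$.

**Problem 1.** Determine how $V_T$ can grow as $T\to\infty$ for a fixed nested system.

## III. Equivalent Game for the First Subsystem

Our matrices are indexed by $\mathcal X$, have entries in $\{-\infty,0,1,2,\dots\}$, and are multiplied by the rule
$$(AA')(x,y)=\max_z\{A(x,z)+A'(z,y)\}.$$
An entry of a product is thus the largest weight of a path through its factors. The *support* of a matrix is the relation formed by its finite entries. Inequalities between matrices refer to their common support.

An *arena* is a finite directed acyclic graph, possibly with parallel edges, in which each vertex belongs to a controller or to an adversary. The owner of the current vertex chooses the next edge, until the play reaches a sink. A *$J$-state strategy in an arena* has $J$ memory states, one of them initial. Its move depends on the vertex and the memory, and its update depends on the traversed edge and the memory.

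**Definition 3.** A *matrix game* of dimension $q$ consists of an arena, an initial vertex, a nonempty set $\mathcal X_0$, and a $q\times q$ matrix over $\{-\infty,0,1\}$ on each edge. The cost of a play with matrices $M_1,\dots,M_t$ is
$$\max\{(M_1\cdots M_s)(x,y):\ 0\le s\le t,\ x\in\mathcal X_0,\ y\in\mathcal X\}.$$
A pair $(J,\psi)$ is *sufficient in dimension $q$* if, in every such game, a controller that can guarantee cost at most an integer $B$ can guarantee cost at most $\psi(B)$ with a $J$-state strategy.

Let $\mathcal S$ be a nested system with $N\ge2$. We remove subsystem 1 by means of prescriptions, as in [1]. The new system $\mathcal S[J]$ has subsystems $2,\dots,N$ and state $(X_t,\Pi_t)$, where $\Pi_t\in\{1,\dots,J\}$ and $\Pi_0=1$. Along with its own action, subsystem 2 selects two maps $\gamma,\eta$, which determine $U_t^1=\gamma(\Pi_t)$ and $\Pi_{t+1}=\eta(\Pi_t,Z_{t+1}^1)$. The system $\mathcal S[J]$ is nested and has $qJ$ states.

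**Lemma 1.** *If $(J,\psi)$ is sufficient in dimension $q$, then for all $T$,*
$$V_T(\mathcal S)\le V_T(\mathcal S[J])\le\psi(V_T(\mathcal S)).$$

*Proof.* Subsystem 1 can compute the prescriptions and follow them, which gives the first inequality.

For the second, fix an optimal strategy of $\mathcal S$. We build a game whose controller vertices are the sequences $z^2_{1:t}$ with $t\le T$. For $t<T$, this sequence determines $u^{2:N}$ through the fixed strategy. The controller chooses $u^1$, along an edge carrying the identity matrix. The adversary then chooses any $z^1\in\mathcal Z^1$, and $\varphi^1(z^1)$ is appended to the sequence. The matrix of this second edge has entry $d(x,u^{1:N})$ at $(x,y)$ if some $w$ satisfies $f(x,u^{1:N},w)=y$ and $h^1(x,u^{1:N},w)=z^1$. Its other entries are $-\infty$.

Strategies of the controller correspond to strategies of subsystem 1. Paths of finite weight from $\mathcal X_0$ correspond to initial parts of trajectories, and each initial part extends to a full trajectory of no smaller cost. The worst-case costs therefore agree, and some $J$-state strategy guarantees $\psi(V_T(\mathcal S))$. At each vertex $z^2_{1:t}$, this strategy defines maps $\gamma,\eta$, which subsystem 2 can select. ∎

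## IV. Main Results

Our first goal is to find sufficient pairs with $\psi(B)=C(B+1)^{1+\varepsilon}$. We will convert a matrix game into a game with counters in which costs are rounded to powers of a number $m\approx B^{1/k}$. The essential point is that the number of counters does not depend on $k$. Consequently, only a fixed power of $m$ is lost.

### A. Analysis of Games with Counters

In a *counter game with $H$ levels*, each edge of an arena has a level in $\{0,\dots,H\}$ and a nonnegative integer weight. Each sink is accepting or rejecting. The *load* of a play is the largest total weight of level-$p$ edges on a subpath with no edge of higher level, maximized over $1\le p\le H$. It is zero if $H=0$. A vertex is *$D$-safe* if from it the controller can force an accepting sink with load at most $D$.

Finite-memory results for games with counters appear in [8]–[10]. We prove directly the weighted version that we need.

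**Lemma 2.** *Let $b\ge2$, $L\ge1$ and $0\le D<b^L$ be integers. There is an $(L+1)^H$-state strategy which, started at any $D$-safe vertex, visits only $D$-safe vertices and keeps the load at most $(bL)^HD$.*

*Proof.* We use induction on $H$. For $H=0$, it suffices to move to safe vertices.

Let $H\ge1$. For a safe vertex $v$, let $\kappa(v)\le D$ be the least total level-$H$ weight that the controller can guarantee while forcing an accepting sink with load at most $D$. Put $\kappa(v)=\infty$ at the other vertices.

For each integer $0\le\theta\le D$, form a game with $H-1$ levels as follows. Redirect each level-$H$ edge $(v,v')$, of weight $w$, to a new sink, and give it level 0. The new sink is accepting exactly when $w+\kappa(v')\le\theta$. A level-$H$ edge separates all subpaths relevant to the lower levels. By splitting and concatenating strategies at the first such edge, we see that $v$ is $D$-safe in the new game if and only if $\kappa(v)\le\theta$. Let $\sigma_\theta$ be the strategy for this game given by the induction hypothesis.

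For $0\le i\le L$, put $\kappa_i(v)=b^i\lceil\kappa(v)/b^i\rceil$. Our strategy stores an index $i$, initially 0, and a memory state $\mu$ of the strategies $\sigma_\theta$. At $v$, it follows $\sigma_\theta$ for the *target* $\theta=\kappa_i(v)$. After an edge $(v,v')$, it updates as follows.

- If the edge has level $H$ and weight $w$, then $\kappa(v')\le\theta-w$. Set $i=0$ and reinitialize $\mu$.
- Otherwise $\kappa(v')\le\theta$, and hence $\kappa_i(v')\le\theta$. If $\kappa_i(v')=\theta$, keep $i$ and update $\mu$ as $\sigma_\theta$ does.
- In the remaining case, *switch*: replace $i$ by the largest $i'\in\{i,\dots,L\}$ with $\kappa_{i'}(v')\le\theta$, and reinitialize $\mu$.

The target starts at a value at most $D$ and never increases. Each level-$H$ edge lowers it by at least the weight of that edge. Thus all visited vertices are safe, and the total level-$H$ weight is at most $D$.

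Now consider a maximal subpath without level-$H$ edges. The index never decreases on it. If $i=L$, the target is 0 and no switch occurs. If a switch retains an index $i<L$, then $[\kappa(v'),\theta]$ contains no multiple of $b^{i+1}$. The base-$b$ digit of the target in position $i$ therefore decreases and stays positive. So at most $b-2$ switches retain a given index, and at most one leaves it. The subpath thus splits into at most $bL$ pieces, each played by a single $\sigma_\theta$ from a vertex that is safe for it. Each piece has load at most $(bL)^{H-1}D$. ∎

### B. Analysis of Matrix Products

We cut a product into factors using Colcombet's deterministic version of Simon's factorization theorem. His argument is recalled in Appendix A.

**Lemma 3** ([13], [14])**.** *For each $q$, one can construct a deterministic automaton with states $1,\dots,H$ that reads relations on $\mathcal X$ and has the following property. Call the state after the $t$-th letter the height of $t$. Suppose that $t_0<\dots<t_r$ have the same height and that no position between them is higher. Then the compositions $E_i$ of the letters in $(t_{i-1},t_i]$ satisfy*
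$$E_iE_j=E_i\qquad(1\le i,j\le r).\tag{2}$$

Factorizations have been used to estimate max-plus products in [5], [15]. We need an estimate that can be updated one factor at a time.

Define the *peak product* $A_0\diamond\dots\diamond A_r$ like the ordinary product, except that a path of finite weight is valued by its largest entry instead of its sum. This operation is associative, and
$$A_0\diamond\dots\diamond A_r\le A_0\cdots A_r\le(r+1)(A_0\diamond\dots\diamond A_r).\tag{3}$$

Let $A_0,\dots,A_r$ have supports $E_0,\dots,E_r$ that satisfy (2), and let $G=A_0\cdots A_r$. We view the rows of a relation as subsets of $\mathcal X$. For $r\ge1$, write $y\preceq y'$ if every row of $E_1$ that contains $y$ also contains $y'$, and write $y\sim y'$ if $y\preceq y'\preceq y$. Say that $z$ *links* $x$ to $y$ if $(x,z)\in E_0E_1$ and $z\preceq y$. For $r=0$ there are no links.

For $2\le i\le r-1$, put
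$$a_i(z)=\max\{A_i(y,y'):\ y\sim z\sim y',\ (y,y')\in E_i,\ (y',z)\in E_{i+1}\},$$
where an empty maximum is 0. Let $S(z)=\sum_{i=2}^{r-1}a_i(z)$. On the support of $G$, define
$$F(x,y)=\max\Big\{(A_0\diamond\dots\diamond A_r)(x,y),\ \max_{z\text{ links }x\text{ to }y}S(z)\Big\}.\tag{4}$$

**Lemma 4.** *We have $F/2\le G\le(3q+1)F$. Moreover, each positive $S(z)$ is at most twice an entry of a product of consecutive matrices $A_i$.*

*Proof.* The case $r=0$ is immediate, so let $r\ge1$. Equation (2) has three consequences.

- $E_i\cdots E_j=E_i$ for $1\le i\le j\le r$.
- Each row of $E_0E_1$, and each row of $E_i=E_iE_1$ for $i\ge1$, is a union of rows of $E_1$. It is therefore upward closed for $\preceq$.
- If $i\ge1$ and $(y,y')\in E_i$, then $y\preceq y'$, because $E_1E_i=E_1$.

Suppose that $S(z)>0$. Choose indices $i_1<\dots<i_s$ of the same parity whose terms $a_{i_j}(z)$ are positive and sum to at least $S(z)/2$. Let $(y_j,y_j')$ attain $a_{i_j}(z)$. The factors strictly between $i_j$ and $i_{j+1}$ have joint support $E_{i_j+1}$. Its row at $y'_j$ contains $z$, and hence contains $y_{j+1}$. So all the chosen entries lie on one path, which proves the second assertion.

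If $z$ links $x$ to $y$, this path extends in both directions. Indeed, the row of $E_0\cdots E_{i_1-1}=E_0E_1$ at $x$ contains $y_1$, and the row of $E_{i_s+1}\cdots E_r=E_{i_s+1}$ at $y'_s$ contains $y$. Together with (3), this gives $G\ge F/2$.

For the upper bound, take a heaviest path $x=x_{-1},x_0,\dots,x_r=y$, with $(x_{i-1},x_i)\in E_i$. Since $x_0\preceq\dots\preceq x_r$, the $\sim$-class changes at most $q-1$ times. Thus all but at most $2q+1$ indices $i$ satisfy $2\le i\le r-1$ and $x_{i-1}\sim x_i\sim x_{i+1}$. For such an index, $(x_i,x_i)\in E_{i+1}$ by upward closure, so $A_i(x_{i-1},x_i)\le a_i(x_i)$. Moreover, $x_i$ links $x$ to $y$.

The number $a_i(z)$ depends only on the class of $z$. These indices therefore contribute at most $F(x,y)$ per class, and there are at most $q$ classes. Each of the other indices contributes at most $F(x,y)$. ∎

### C. Strategies with Time-Invariant Domains

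**Lemma 5.** *For each $q$ and rational $\varepsilon>0$, one can compute $J$ and $C$ such that $\big(J,\ B\mapsto C(B+1)^{1+\varepsilon}\big)$ is sufficient in dimension $q$.*

*Proof.* Take $H$ from Lemma 3, choose an integer $k\ge(H^2+2H)/\varepsilon$, and put $K=k+2H$. Consider a game in which the controller can guarantee cost at most $B$. Let $m\ge2$ be the least integer with $m^k\ge B$, so that $m\le2(B+1)^{1/k}$. Put $\mathcal K=\{0,1,m,\dots,m^K\}$.

*Step 1) Segments.* Track the set of endpoints of the paths of finite weight from $\mathcal X_0$. Before using a matrix, replace its rows outside this set by $-\infty$. The cost of a play is unchanged, and it now bounds every entry of every product of consecutive matrices.

Run the automaton of Lemma 3 on the supports, so that each traversed edge receives a height. At any time, the product so far factors into *segments* $G_HG_{H-1}\cdots G_1$. The segment $G_p$ starts after the last edge of height above $p$, or at the beginning if there is none. It ends with the last subsequent edge of height $p$, and it is empty if there is no such edge.

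A new edge of height $p$ with matrix $M$ appends the *block* $G_{p-1}\cdots G_1M$ to $G_p$ and empties the lower segments. By Lemma 3, the blocks $A_0,\dots,A_r$ of each nonempty segment satisfy (2).

*Step 2) A counter game.* We give each block and segment an estimate, marked with a hat, which has the same support and whose finite entries lie in $\mathcal K$. We write $\hat a_i$ and $\hat S$ for the quantities of Section IV-B computed from the block estimates.

Each nonempty segment carries *claims* $c(z)\in\mathcal K$ for $z\in\mathcal X$, initially 0. Its estimate $\hat G_p$ is given by (4), with $\hat A_i$ in place of $A_i$ and $c(z)$ in place of $S(z)$. A new block of $G_p$ receives the estimate $\hat G_{p-1}\diamond\dots\diamond\hat G_1\diamond M$, with empty segments omitted.

After each edge of height $p$, we insert a move of the controller, of level $p$. If the new block has index $r\le2$, this move has weight 0 and changes nothing. If $r\ge3$, the numbers $\hat a_{r-1}(z)$ have just become known. The controller then chooses new claims $c(z)\in\mathcal K$, each at least the old claim and at least $\hat a_{r-1}(z)$. The move has the integer weight
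$$m^K\sum_z\frac{\hat a_{r-1}(z)}{c(z)},\qquad\text{where }0/0:=0.\tag{5}$$
The choice $c(z)=m^K$ is always available. The original edges have level 0, and all sinks are accepting.

For each nonempty segment, it suffices to store $\min\{r,2\}$, $E_0$, $E_1$, $\hat A_r$, the peak product of the block estimates, and the claims. The counter game is played on the original arena extended by these data and by the two finite trackers of Step 1. The number of possible values of the extension depends only on $q$ and $k$.

*Step 3) Small cost permits small load.* Let the controller follow a strategy of cost at most $B$ and choose each $c(z)$ to be the least element of $\mathcal K$ that is at least $\hat S(z)$. We show by induction on time that this is possible, and that
$$\hat A_i\le m^{2p-2}A_i\ \text{ for the blocks of }G_p,\qquad \hat G_p\le m^{2p}G_p.$$
For a new block, the first inequality follows from (3) and the bounds on the lower segments. By Lemma 4,
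$$\hat S(z)\le m^{2p-2}S(z)\le 2m^{2p-2}B\le m^K.$$
The required claim therefore exists, and $c(z)\le m\hat S(z)\le m^{2p-1}S(z)$. Using Lemma 4 again, we obtain $\hat G_p\le 2m^{2p-1}G_p\le m^{2p}G_p$.

On a subpath with no level above $p$, the segment $G_p$ is never emptied. Fix $z$ and a positive $c\in\mathcal K$. The terms $\hat a_i(z)$ for which the chosen claim equals $c$ sum to at most $c$. By (5), the load is at most
$$D:=q(K+1)m^K.$$

*Step 4) Small load implies small cost.* Apply Lemma 2 with $b=m$ and $L=K+q(K+1)$, which satisfy $D<b^L$. We obtain an $(L+1)^H$-state strategy with load at most $(mL)^HD$. Its claims may differ from those of Step 3. However, claims never decrease within a segment, so (5) gives, at all times,
$$\hat S(z)\le(mL)^Hq(K+1)\,c(z).\tag{6}$$

Put $\lambda=(3q+1)H(mL)^Hq(K+1)$. We show by induction on $p$ that $G_p\le\lambda^p\hat G_p$ at all times. A block of $G_p$ is a product of at most $H$ factors, so (3) gives $A_i\le H\lambda^{p-1}\hat A_i$. Lemma 4 and (6) then give $G_p\le\lambda^p\hat G_p$.

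All finite entries of the estimates are at most $m^K$. Hence every play has cost at most
$$H\lambda^Hm^K=C'm^{k+2H+H^2}\le C(B+1)^{1+\varepsilon},$$
where $C'$ and $C$ depend only on $q$ and $k$.

To play this strategy in the original arena, keep the extension of Step 2 in memory and treat the inserted moves as part of the memory update. The resulting number of states depends only on $q$ and $k$. ∎

**Theorem 1.** *Given $N$, $q$ and a rational $\varepsilon>0$, one can compute $J$ and $C$ such that every nested system with $N$ subsystems, $q$ states and costs in $\{0,1\}$ satisfies*
$$V_T\le V_T^J\le C(V_T+1)^{1+\varepsilon}\qquad\text{for all }T.$$

*Proof.* Append a subsystem $N+1$ with one action and one observation. Choose a rational $\varepsilon'>0$ with $(1+\varepsilon')^N\le1+\varepsilon$. Remove subsystems $1,\dots,N$ in turn, using Lemmas 1 and 5 with $\varepsilon'$. The optimal cost of the resulting system is at most $C(V_T+1)^{1+\varepsilon}$.

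The remaining subsystem observes nothing, so its prescriptions depend only on time. Together with $\Pi_t^N$, they determine the action and prescriptions of subsystem $N$. These and $\Pi_t^{N-1}$ determine those of subsystem $N-1$, and so on. This gives the form (1), with $J$ the largest memory size used. ∎

**Remark 3.** The form (1) has the same triangular shape as the structural form in [1, Theorem 4]. For additive costs, Theorem 1 restores domains that do not grow with time, at the price of the exponent $1+\varepsilon$. Section V-B shows that $\varepsilon$ cannot be taken to be zero.

### D. The Growth Exponent

A max-plus automaton is a nondeterministic finite automaton with nonnegative integer weights on its transitions. The value of a word is the largest weight of an accepting run. The main theorem of [5] states that the supremum of the lengths of the words of value at most $n$ is either infinite for large $n$, or $\Theta(n^\beta)$ for a rational $\beta\ge1$. Moreover, an algorithm decides which case holds and computes $\beta$.

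**Theorem 2.** *For every finite, time-invariant nested system with nonnegative stage costs, either $V_T$ is bounded or*
$$V_T=T^{\alpha+o(1)}\qquad\text{for some }\alpha\in(0,1].$$
*An algorithm decides which case holds and, in the second case, computes $\alpha$ to any prescribed accuracy.*

*Proof.* For any $J$, form a max-plus automaton with states $(x,\pi^{1:N})$. A letter is a tuple of laws (1) for one time step. The transitions are those that some disturbance can produce, weighted by $d$. The initial states are $\mathcal X_0\times\{1\}^N$, and all states are accepting.

Then $V_T^J$ is the least value of a word of length $T$, and it is nondecreasing in $T$. By [5], it is either bounded or $\Theta(T^{\alpha_J})$, with a computable rational $\alpha_J\in(0,1]$.

Take $J$ from Theorem 1. Then $V_T$ is bounded if and only if $V_T^J$ is, which decides the alternative. In the unbounded case,
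$$0<\frac{\alpha_J}{1+\varepsilon}\le\liminf_{T\to\infty}\frac{\log V_T}{\log T}\le\limsup_{T\to\infty}\frac{\log V_T}{\log T}\le\alpha_J\le1.$$
The two limits differ by at most $\varepsilon$ for every $\varepsilon$, so they coincide. Their common value is positive and lies within $\varepsilon$ of $\alpha_J$. ∎

### E. Dependence on the Number of Subsystems

The memory in Lemma 5 is too large to give the correct lower bound on $\alpha$. We therefore prove a variant with less memory and a larger loss. The passage through an $\omega$-regular objective follows [11], [12].

**Lemma 6.** *In dimension $q\ge2$, there is a sufficient pair with $J=2^{O(q\log q)}$ and $\psi(B)=C_q(B+2)^{O(q^3)}$.*

*Proof.* Call an infinite sequence of matrices *divergent* if some path from $\mathcal X_0$ uses only finite entries, infinitely many of them equal to 1. A Büchi automaton with $2q+1$ states recognizes these sequences. By [16, Theorem 3.10], so does a deterministic parity automaton with $Q=2^{O(q\log q)}$ states and $H=O(q)$ priorities. Thus each transition has a level in $\{1,\dots,H\}$, some levels are designated, and a sequence is divergent exactly when the highest level seen infinitely often is designated.

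Run this automaton along the play. Give weight 1 to designated levels and weight 0 to the others, and let all sinks be accepting.

A play of cost at most $B$ has load at most $D=Q(B+2)^q$. To see this, consider the *accrued-cost vector* $y\mapsto\max_{x\in\mathcal X_0}(M_1\cdots M_t)(x,y)$, which takes at most $(B+2)^q$ values. If the load exceeded $D$, two edges of one designated level, with no higher level between them, would be followed by the same vector and automaton state. Repeating the part between them forever would give a divergent sequence in which no path has weight above $B$, which is impossible.

Lemma 2, with $L=1$ and $b=D+1$, now gives a $2^HQ$-state strategy with load at most $D'=(D+1)^{H+1}$.

Its plays have cost at most $qQ(D'+1)^H$. Otherwise, on some path, two entries equal to 1 would be followed by the same path state, the same automaton state and the same counters. Here counter $p$ is the level-$p$ weight since the last higher edge. Repeating the part between the two entries would give a divergent sequence with bounded counters. But the counter of its highest recurring level must be unbounded. ∎

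Let $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$.

**Theorem 3.** *For each $N$, there is a constant $c$ such that every nested system with $N$ subsystems, $q\ge2$ states and unbounded $V_T$ has $\alpha\ge1/\exp_{N-1}(q^c)$.*

*Proof.* First let $N=1$. Then $V_T\le B$ exactly when the controller can keep the accrued-cost vector, given its observations, in $\{-\infty,0,\dots,B\}^q$ for $T$ steps. The set of vectors from which this is possible for $t$ steps decreases with $t$, and each such set determines the next. The sets are therefore constant from $t=(B+2)^q$ on. So an unbounded cost satisfies $T<(V_T+2)^q$.

For general $N$, remove $N-1$ subsystems using Lemmas 1 and 6. The successive numbers of states satisfy $q_0=q$ and $q_{j+1}=2^{O(q_j\log q_j)}$. The final cost $V'_T$ is unbounded, and $V_T'=O((V_T+2)^e)$ with $e=\prod_{j<N-1}O(q_j^3)$. By the first paragraph, $1/\alpha\le e\,q_{N-1}\le\exp_{N-1}(q^c)$. ∎

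## V. Examples

In this section, we show that Theorems 1–3 cannot be improved in three respects. A *check* is a condition monitored by the state. Violating a check leads to an absorbing state that costs 1 at every step.

### A. The Tower Is Attained

The construction uses nested binary counters in the manner of [6], [17].

**Theorem 4.** *For each $N\ge1$, there is a constant $c_N$ with the following property. For every $k\ge2$, some nested system with $N$ subsystems, at most $c_Nk$ states, and at most $c_N$ actions, observations and disturbances satisfies $V_T=\Theta(T^{1/P})$ with $P\ge\exp_{N-1}(k)$.*

*Proof.* Put $P_0=k$, $P_j=P_{j-1}2^{P_{j-1}}$ and $P=P_{N-1}$. The disturbance selects starting times $1=s_N\le s_{N-1}\le\dots\le s_0\le\infty$. Subsystem $j$ observes only the occurrence of $s_j,\dots,s_N$, so the system is nested.

From time $s_j$, subsystem $j$ outputs one symbol per step and marks the symbols that begin a new word. Its *intended behavior* is to write words of length $P_{j-1}$, of the following kind.

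- For $j<N$, the words are $0,1,2,\dots$ modulo $2^{P_{j-1}}$, in binary with the least significant bit first.
- For $j=N$, they are arbitrary words of the form $\mathtt r^*\mathtt a\,\mathtt e^*$.

Timer 0 is a counter modulo $k$ in the state, and it rings at the times $s_0+ik$ for $i\ge0$. For $0<j<N$, timer $j$ rings at $s_j$ and at each mark of subsystem $j$ that follows an all-ones word. Under the intended behavior, timer $j$ rings exactly at the times $s_j+iP_j$.

For each $j\ge1$, let $t=s_{j-1}$, and let $t'$ be the next ring of timer $j-1$. The following checks need a bounded number of bits for each $j$.

1. Subsystem $j$ marks time $s_j$. For $j<N$, its first word contains only zeros. For $j=N$, its words have the required form.
2. If it marks time $t$, then its next mark is at $t'$.
3. For $j<N$, its bit at $t'$ equals its bit at $t$, flipped if all earlier bits of the word containing $t$ are ones.

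Apart from violations, a cost of 1 is charged whenever timer $N-1$ rings while subsystem $N$ outputs $\mathtt a$, provided that no $\mathtt r$ was output at an earlier ring.

The intended behavior passes all checks. Conversely, a strategy of cost at most $B$ has no violation before time $T-B-1$. By induction on $j$, each subsystem then behaves as intended, in every trajectory, until time $T-B-O(1)$. Indeed, the output of subsystem $j$ does not depend on $s_{j-1}$, and timer $j-1$ is correct by induction. A first deviation that passes check 1 is exposed by placing $s_{j-1}$ at the preceding mark, if the deviation concerns a mark, or $P_{j-1}$ steps earlier, if it concerns a bit.

Write the words of subsystem $N$ as the rows of a table with $P$ columns. Since $s_{N-1}$ is arbitrary, the worst-case cost of an intended behavior is the largest number of $\mathtt a$'s in a column with no $\mathtt r$ between them. For each column, count the $\mathtt a$'s since its last $\mathtt r$. Each row strictly increases this vector lexicographically, with the last column most significant. Hence cost at most $B$ implies $T\le P(B+1)^P+B+O(1)$. Conversely, counting in base $B+1$ produces $(B+1)^P-1$ rows at cost at most $B$. ∎

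### B. A Logarithmic Factor

Consider one controller with actions $\mathtt a$ and $\#$. After each action, the disturbance may issue a *stop*, and the controller observes only whether it does. The stops divide time into rounds. We arrange that the worst-case cost of a sequence of actions and stops is the larger of the following two quantities:

1. the sum, over all rounds, of the length of the longest run of $\mathtt a$'s in the round;
2. the largest number of $\#$'s in one round.

This takes six hidden states, all of them initial.

For the first quantity, use the states *before*, *during* and *after*. The disturbance may move *before* to *during*, and the action $\#$ moves *during* to *after*. A stop overrides these rules and sends each of the three states to *before* or *during*, as the disturbance chooses. The action $\mathtt a$ costs 1 in *during*.

For the second quantity, use the states *waiting*, *counting* and *done*. The disturbance may move *waiting* to *counting* at any step, and a stop moves *counting* to *done*. The action $\#$ costs 1 in *counting*. In all other cases the state is unchanged and the cost is zero.

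**Theorem 5.** *This system has $V_T=\Theta(\sqrt{T\log T})$.*

*Proof.* For the upper bound, fix $\lambda\ge1$. At the start of a round and after each $\#$, play $\lfloor\tau/\lambda\rfloor$ copies of $\mathtt a$ followed by $\#$, where $\tau$ is the number of steps elapsed in the round. The first quantity is then at most $T/\lambda$. Between consecutive $\#$'s, the elapsed time grows by a factor of at least $1+1/\lambda$, so the second quantity is at most $1+2\lambda\ln T$. Take $\lambda=\sqrt{T/\ln T}$.

For the lower bound, let $T$ be large and put $B=\max\{V_T,T^{1/3}\}$. We may assume that $B\le T/4$. Put $\lambda=T/(2B)\ge2$. Against an optimal strategy, stop a round as soon as the current run of $\mathtt a$'s has length at least $\tau/\lambda$, where $\tau\ge1$ is the length of the round so far. By the first quantity, the stopped rounds have total length at most $\lambda B=T/2$. So there is a final, unstopped round of length $R\ge T/2$.

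Let its $\#$'s occur at steps $\tau_1<\dots<\tau_s$, where $s\le B$. Put $\tau_0=0$ and $\tau_{s+1}=R+1$. Since the round was not stopped, $\tau_{i+1}-\tau_i-1\le\tau_{i+1}/\lambda$. Equivalently,
$$(1-1/\lambda)(\tau_{i+1}+\lambda)\le\tau_i+\lambda.$$
Iterating gives $T/2\le\lambda e^{2(B+1)/\lambda}$. Therefore $4B(B+1)\ge T\ln B\ge\frac13T\ln T$. For large $T$, this forces $B=V_T=\Omega(\sqrt{T\log T})$. ∎

**Remark 4.** Here $\alpha=1/2$. Since $V_T^J=\Theta(T^{\alpha_J})$ and $V_T^J\ge V_T$, we have $\alpha_J>1/2$ for every $J$. Thus every fixed memory size loses a power of $T$, even with time-varying laws.

### C. Systems That Are Not Nested

The last example adapts the consistency checks behind the undecidability results of [6], [7]. Consider a deterministic Turing machine that runs forever on an initially blank one-way tape, starting in cell 0. Let $\beta(T)$ count the times before $T$ at which its head is in cell 0 in a designated state.

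**Theorem 6.** *There is a finite, time-invariant system with two subsystems, whose observations are not nested, such that $\beta(T)/2-O(1)\le V_T\le\beta(T)+O(1)$.*

*Proof.* We count time from the first observation and let the machine idle for its first step. These shifts affect only the additive constants. Let $\xi(s,t)$ describe cell $s$ at time $t$, including the machine state if the head is there, and let $\xi(-1,t)$ be a border symbol. Then $\xi(s,t)$ is blank for $s\ge\max\{t,1\}$, and a local rule determines $\xi(s,t+1)$ from the triple
$$\big(\xi(s-1,t),\ \xi(s,t),\ \xi(s+1,t)\big).$$

Subsystem $i$ observes only a signal, at a time $s_i$ chosen by the disturbance. At each time $t\ge s_i$, it is meant to output this triple for $s=s_i$. The checks are as follows.

1. At time $s_1$, the middle and right entries of subsystem 1 have their known values. If $s_1=0$, its left entry is always the border symbol.
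2. Each later middle entry of subsystem 1 follows from its previous triple by the local rule.
3. If $s_2\in\{s_1,s_1+1\}$, then from time $s_2$ the two triples agree on their common cells.

Apart from violations, a cost of 1 is charged whenever $s_1=0$ and the middle entry of subsystem 1 shows the designated state. Correct outputs therefore cost $\beta(T)$.

For an arbitrary strategy, let $t^*$ be the earliest time of a violation in any trajectory, or $T$ if there is none. The output of subsystem $i$ depends only on $(s_i,t)$. By induction on $t<t^*$, all outputs are correct: checks 1 and 2 determine the middle entries of subsystem 1, and checks 1 and 3 then determine all other entries. The worst-case cost is thus at least $\max\{\beta(t^*),\,T-t^*-1\}\ge(\beta(T)-1)/2$. ∎

A machine that counts in binary, and enters the designated state whenever its counter gains a digit, gives $V_T=\Theta(\log T)$. A machine that alternates between sufficiently long periods in and out of the designated state makes $\log V_T/\log T$ have lower limit 0 and upper limit 1.

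## VI. Conclusion

For finite, time-invariant nested systems with nonnegative stage costs, an unbounded minimax cost always has a positive growth exponent, and strategies with time-invariant domains approach this exponent. Additional subsystems cannot produce logarithmic growth, but each one adds an exponential to the largest possible value of $1/\alpha$.

Three questions remain open here. We obtain $\alpha$ as a computable limit of rational numbers, and we do not know whether it is itself rational. We do not know whether the factor $T^{o(1)}$ is always bounded by powers of $\log T$. Finally, our algorithm is very expensive, and we have not determined the complexity of approximating $\alpha$.

## References

[1] A. Dave, N. Venkatesh, and A. A. Malikopoulos, "On decentralized minimax control with nested subsystems," arXiv:2109.06328, 2021.

[2] D. Bertsekas and I. Rhodes, "Sufficiently informative functions and the minimax feedback control of uncertain dynamic systems," *IEEE Trans. Automatic Control*, vol. 18, 1973.

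[3] M. Gagrani and A. Nayyar, "Decentralized minimax control problems with partial history sharing," *American Control Conference*, 2017.

[4] A. Dave, N. Venkatesh, and A. A. Malikopoulos, "On robust control of partially observed uncertain systems with additive costs," arXiv:2209.13787, 2022.

[5] T. Colcombet, L. Daviaud, and F. Zuleger, "Size-change abstraction and max-plus automata," *MFCS*, LNCS 8634, pp. 208–219, 2014.

[6] G. Peterson and J. Reif, "Multiple-person alternation," *FOCS*, 1979.

[7] A. Pnueli and R. Rosner, "Distributed reactive systems are hard to synthesize," *FOCS*, 1990.

[8] T. Colcombet and C. Löding, "Regular cost functions over finite trees," *LICS*, 2010.

[9] M. Vanden Boom, "Weak cost monadic logic over infinite trees," *MFCS*, 2011.

[10] N. Fijalkow, F. Horn, D. Kuperberg, and M. Skrzypczak, "Trading bounds for memory in games with counters," *ICALP*, 2015.

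[11] M. Bojańczyk, "Star height via games," *LICS*, 2015.

[12] T. Colcombet and N. Fijalkow, "The bridge between regular cost functions and omega-regular languages," *ICALP*, 2016.

[13] T. Colcombet, "A combinatorial theorem for trees," *ICALP*, 2007.

[14] T. Colcombet, "Green's relations and their use in automata theory," *LATA*, 2011.

[15] L. Daviaud, D. Purser, and M. Tcheng, "The big-O problem for max-plus automata is decidable (PSPACE-complete)," *Logical Methods in Computer Science*, vol. 21, no. 3, 2025.

[16] N. Piterman, "From nondeterministic Büchi and Streett automata to deterministic parity automata," *Logical Methods in Computer Science*, vol. 3, no. 3, 2007.

[17] L. Stockmeyer, *The Complexity of Decision Problems in Automata Theory and Logic*, Ph.D. thesis, MIT, 1974.

## Appendix A – Proof of Lemma 3

We follow [14]. Let $\mathcal R$ be the finite monoid of relations on $\mathcal X$. Write $a\le b$ if $a\in\mathcal Rb\mathcal R$, and let $\approx$ and $<$ be the associated equivalence and strict order. We use the standard stability property of finite monoids: if $ac\approx c$, then $c\in\mathcal Rac$.

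Call a list $(a_1,\dots,a_n)$ *valid* if $a_1<\dots<a_n$ and $a_i\cdots a_n\approx a_i$ for all $i$. The states of the automaton are the valid lists, numbered so that shorter lists are higher. The initial state is the empty list. On reading a letter $a_{n+1}$, the automaton moves to $(a_1,\dots,a_{j-1},\,a_j\cdots a_{n+1})$, for the largest $j\le n+1$ that makes this list valid. The choice $j=1$ is always valid.

Suppose that the state is $(a_1,\dots,a_n)$ at times $s<t$, with no shorter list in between. Let $c$ be the composition of the letters in $(s,t]$. The first $n-1$ entries are untouched during this interval, and each letter multiplies the product of the remaining entries. Hence $a_nc=a_n$.

At the last step, $j=n$ was chosen. The choice $j=n+1$ would have produced a list $(a_1,\dots,a_{n-1},a',c')$ with $a'\in a_n\mathcal R$, $c\in\mathcal Rc'$ and $a'c'=a_n$. In particular, $a'\approx a_n$. This list satisfies every condition for validity except possibly $a'<c'$. Since it was rejected and $a_n\le c'$, we have $c'\approx a_n$. Now $a_n\le c\le c'$ gives $c\approx a_n=a_nc$, and stability gives $c=xa_n$ for some $x\in\mathcal R$.

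If $\tilde c$ arises in the same way from two visits to the same state, then $c\tilde c=xa_n\tilde c=xa_n=c$. This proves (2). ∎
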